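# A Short Convergence Proof for Finite Elements with Switch Detection with Set-Valued Heaviside Step Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nurkanović, Pozharskiy, Frey and Diehl state that the method of Finite Elements with Switch Detection (FESD), applied to systems with set-valued step functions, has the order of the underlying Runge–Kutta method. We show that this statement is false without further hypotheses, and we give a short proof of a corrected version. On each smooth arc, the switching functions are combined into one scalar function with a single zero. One inequality for this function excludes early and late switches and gives the rate. The full order is obtained for transversal switches, with sliding modes of any codimension. For the remaining switches, we bound all errors by their timing errors.

**Keywords:** Filippov systems, switch detection, Runge–Kutta methods, order of convergence

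## 1. Introduction

Let $\gamma(y)$ be $\{1\}$ for $y>0$, $[0,1]$ for $y=0$, and $\{0\}$ for $y<0$. Given switching functions $\psi_1,\dots,\psi_{n_\psi}$, we regard the system

$$
\dot x=f(x,\alpha),\qquad \alpha_j\in\gamma(\psi_j(x)),\quad j=1,\dots,n_\psi. \tag{1}
$$

A Runge–Kutta (RK) method generally loses its order $p$ when a switch falls inside a step. FESD treats the step sizes as unknowns, following Baumrucker and Biegler [4], and uses complementarity conditions to place the switches on the grid. It was introduced in [2] and adapted to (1) in [1].

The main convergence result of [1] is its Theorem 16. It asserts that a solution with finitely many switches is a limit point of the FESD approximations, with errors $O(h^p)$ in the switching times and in the states on the grid. For the proof, [1] refers to [2, Theorem 16], which builds on Stewart [3, Theorem 4.3]. That proof treats early and late numerical switches separately. For an early switch, it first establishes convergence by a subsequence argument and then derives the rate.

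From [2, 3] we keep the induction over the switches and the continuation of an exact arc past its end. The principle that a simple zero is located with the order of the integrator is classical, cf. [5, 6] and, for differential algebraic equations (DAEs) of index one, [8]. A simplified analysis for conservative schemes without sliding is given in [9], and tangential events are studied in [7].

**Contributions.** We divide each switching function by a weight that removes its zero at the start of an arc, which is the familiar deflation device from root finding. We then take the minimum of the quotients. This replaces both the case distinction and the subsequence argument. We do not use the local uniqueness theorem, the regularity assumption or the step equilibration conditions of [1].

We do not prove [1, Theorem 16] word for word, because it is false as printed. It already fails for the example of leaving a sliding mode given in [1]. To obtain its full conclusion, we add two hypotheses.

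- The first is transversality. The proof in [2] uses it and draws it from strict complementarity [2, Remark 6 and Assumption 8]. In [1], that assumption is replaced by one that does not imply it.
- The second is that the approximation neither leaves a sliding mode on its own nor splits a simultaneous switch.

Examples show that neither hypothesis can simply be dropped. Our theorem also covers nontransversal solutions, with an additional error term.

**Outline.** Section 2 describes the exact solutions and Section 3 the discretization. Section 4 contains the theorem and its proof. Section 5 gives the counterexamples.

**Notation.** We write $a^\pm=\max(\pm a,0)$ and $\mathcal K(\xi)=\{j\mid\psi_j(\xi)=0\}$. The positive constants $c$, $C$, $\delta$, and those implied by $O(\cdot)$, do not depend on the grid.

## 2. Properties of the step representation

This section fixes the terminology for switches and describes the dynamics between them.

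In [1], $f(x,\alpha)=\sum_i\theta_i(\alpha)f_i(x)$, where each $\theta_i$ is a product of factors $\alpha_j$ or $1-\alpha_j$. The control is constant, and we suppress it. We only use that $f$ and $\psi$ are $C^2$ and that $\|f(x,\alpha)\|\le C(1+\|x\|)$ for $\alpha\in[0,1]^{n_\psi}$.

### 2.1. Active-set changes

We encode an active set by a *mode* $\sigma\in\{-1,0,1\}^{n_\psi}$, the vector of signs of $\psi$. A mode with a zero entry is a *sliding mode*. In mode $\sigma$, system (1) becomes

$$
\dot x=f(x,\alpha),\qquad \alpha_j=\tfrac{1+\sigma_j}{2}\ \text{ if }\sigma_j\ne0,\qquad \psi_j(x)=0\ \text{ if }\sigma_j=0. \tag{2}
$$

Throughout, $x(\cdot)$ is a solution of (1) on $[0,T]$ with finitely many switches. Thus there are times $0=\tau_0<\dots<\tau_{N+1}=T$ and modes $\sigma^0,\dots,\sigma^N$, with consecutive modes distinct, such that $\operatorname{sign}\psi(x(t))=\sigma^n$ for almost all $t\in[\tau_n,\tau_{n+1}]$. The restriction of $x$ to this interval is the *$n$-th arc*. Its duration is $L_n=\tau_{n+1}-\tau_n$.

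**Definition 1.** At a switch out of mode $\sigma$ at a point $\xi$, the *new surfaces* are the indices $j\in\mathcal K(\xi)$ with $\sigma_j\neq0$. The switch is an *arrival* if there is a new surface, and an *exit* otherwise.

The $n$-th arc is *transversal* if both of the following hold:

- for $\sigma^n_j\ne0$, every zero of $\psi_j(x(\cdot))$ on $[\tau_n,\tau_{n+1}]$ is simple, with one-sided derivatives at the endpoints;
- if $n<N$, the arc ends with an arrival.

Since $\psi_j$ does not change sign on an arc, simple zeros can occur only at its endpoints. Crossing a surface and entering a sliding mode are both arrivals.

### 2.2. Fixed active set

**Assumption 2** (Rank). On each closed arc, $\alpha(\cdot)$ can be chosen continuous, with $\nabla\psi_K(x)^\top\,\partial f(x,\alpha)/\partial\alpha_K$ invertible, where $K=\{j\mid\sigma^n_j=0\}$.

This matrix is the product $WB$ in [1, Assumption 7]. We read that assumption as including the endpoints, so that the arcs can be continued. It is void if $K$ is empty.

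By the implicit function theorem, the equation $\nabla\psi_K(x)^\top f(x,\alpha)=0$ determines $\alpha_K$ in a tube around the graph of the arc. In this tube, (2) is an ODE with a $C^1$ right-hand side. Hence there is a $\delta>0$ such that, whenever $\|\xi-x(\tau_n)\|\le\delta$ and $\psi_K(\xi)=0$, equation (2) has a solution

$$
\varphi_n(s,\xi),\qquad 0\le s\le L_n+\delta,\qquad \varphi_n(0,\xi)=\xi.
$$

Both $\varphi_n$ and $\partial_s\varphi_n$ are Lipschitz in $(s,\xi)$, and $\varphi_n(s,x(\tau_n))=x(\tau_n+s)$ for $s\le L_n$. No inequalities on $\psi$ or $\alpha$ are imposed on $\varphi_n$.

## 3. FESD for the step representation

We now recall the discretization and derive the three properties that we need.

A FESD solution has a grid $0=t_0<\dots<t_{N_{\rm FE}}=T$, with steps $h_k=t_{k+1}-t_k$ and $h=\max_k h_k$. Starting from $x_0=x(0)$, it satisfies the RK equations

$$
x_{k,m}=x_k+h_k\sum_l a_{m,l}v_{k,l},\qquad v_{k,m}=f(x_{k,m},\alpha_{k,m}),\qquad x_{k+1}=x_k+h_k\sum_m b_mv_{k,m}, \tag{3}
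$$

where $\alpha_{k,m}\in[0,1]^{n_\psi}$.

Let $P_k$ consist of $x_k$, $x_{k+1}$ and the stages $x_{k,m}$. The multipliers $\lambda^{\rm p}$ and $\lambda^{\rm n}$ of [1] equal $\psi^+$ and $\psi^-$. The standard and cross complementarity conditions therefore read

$$
\alpha_{k,m,j}\,\psi_j(\xi)^-=0,\qquad(1-\alpha_{k,m,j})\,\psi_j(\xi)^+=0\qquad\text{for all } m,\ j \text{ and }\xi\in P_k. \tag{4}
$$

FESD also imposes step equilibration, which holds on every grid that is uniform between switches. We denote by $\hat x_h$ an interpolant of the grid values with $\|\hat x_h(t)-x_k\|\le Ch\max_m\|v_{k,m}\|$ on $[t_k,t_{k+1}]$. The piecewise linear and collocation interpolants are examples.

**Lemma 3.**

(a) *Each finite element has a mode $\sigma$ such that (3) is an RK step for (2). On $P_k$, we have $\sigma_j\psi_j\ge0$ for all $j$, and $\psi_j=0$ if $\sigma_j=0$.*

(b) *If the modes of two adjacent elements differ in entry $j$, then $\psi_j$ vanishes at their common grid point.*

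(c) *For small $h$, the $x_k$ and $v_{k,m}$ are uniformly bounded.*

*Proof.* If $\psi_j$ is positive somewhere on $P_k$, then (4) gives $\alpha_{k,m,j}=1$ for all $m$, and we set $\sigma_j=1$. If it is negative somewhere, then $\alpha_{k,m,j}=0$ for all $m$, and we set $\sigma_j=-1$. These cases exclude each other. Otherwise we set $\sigma_j=0$. This proves (a).

If $\psi_j\neq0$ at a grid point, both adjacent elements inherit its sign. This proves (b).

For small $h$, (3) and the growth bound give $\max_m\|v_{k,m}\|\le C(1+\|x_k\|)$. Thus $1+\|x_{k+1}\|\le(1+Ch_k)(1+\|x_k\|)$, which proves (c). ∎

Let $\hat\tau_0=0$, and let $\hat\tau_n$ be the $n$-th grid point at which the mode changes. If there are fewer than $n$ changes, set $\hat\tau_n=T$. For $\hat\tau_n<T$, the elements in $[\hat\tau_n,\hat\tau_{n+1}]$ form the *$n$-th piece*, whose mode is $\hat\sigma^n$.

## 4. Convergence theory

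In this section, we state the remaining assumptions and prove the main result. We regard a family of FESD solutions with $h\downarrow0$. Their existence is assumed, as in [1, Assumption 12].

### 4.1. Main assumptions

The following assumptions are required for some $\delta>0$, all small $h$, and all $n\le N$ with $\hat\tau_n<T$. They remain valid if $\delta$ is decreased.

**Assumption 4** (RK method). If $\hat\sigma^n=\sigma^n$ and $\|\hat x_h(\hat\tau_n)-x(\tau_n)\|\le\delta$, then

$$
\|\hat x_h(\hat\tau_n+s)-\varphi_n(s,\hat x_h(\hat\tau_n))\|\le Cs\,h^p
$$

at all grid points $\hat\tau_n+s$ of the $n$-th piece with $s\le L_n+\delta$.

This concerns only the smooth problem (2). It is the order condition of [1, Assumption 11(a)], written in the usual form that results from summing local errors, cf. [10]. If (2) has several algebraic branches, the stages are understood to lie on the branch of $x$. The factor $s$ is discussed in Remark 9.

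**Assumption 5** (Active sets). If $|\hat\tau_n-\tau_n|\le\delta$ and $\mathcal K(\hat x_h(\hat\tau_n))=\mathcal K(x(\tau_n))$, then $\hat\sigma^n=\sigma^n$.

This is [1, Assumption 14]. Both of its premises are verified in the proof below. The last assumption does not appear in [1].

**Assumption 6** (Same branch). Suppose that $\hat\sigma^n=\sigma^n$.

(a) The $n$-th piece ends with an exit only if the $n$-th arc does.

(b) If the $n$-th arc ends with an arrival at two or more new surfaces, and $|\hat\tau_{n+1}-\tau_{n+1}|\le\delta$, then $\hat x_h(\hat\tau_{n+1})$ lies on all of them.

By Lemma 3(b), part (a) holds automatically outside sliding modes. Remark 8 treats attracting sliding modes. Part (b) is void if $x$ reaches one new surface at a time.

### 4.2. Convergence of the FESD method

**Theorem 7.** *Suppose that Assumptions 2, 4, 5 and 6 hold.*

(i) *If all arcs are transversal, then $\hat x_h\to x$ uniformly on $[0,T]$. For small $h$, we have $\hat\sigma^n=\sigma^n$ for $n\le N$, and*

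$$
|\hat\tau_n-\tau_n|=O(h^p)\quad(0\le n\le N),\qquad \max_k\|\hat x_h(t_k)-x(t_k)\|=O(h^p).
$$

(ii) *In general, let $D$ be the set of indices of the nontransversal arcs, and put*

$$
\varepsilon=h^p+\sum_{n\in D}|\hat\tau_{n+1}-\tau_{n+1}|.
$$

*If $\varepsilon\to0$, the conclusions of (i) hold with $\varepsilon$ in place of $h^p$.*

*Proof.* Part (i) is the case $D=\emptyset$ of (ii). Take $\delta<T-\tau_N$. We show by induction on $n\le N$ that, for small $h$,

$$
|\hat\tau_n-\tau_n|+\|\hat x_h(\hat\tau_n)-x(\tau_n)\|=O(\varepsilon),\qquad \mathcal K(\hat x_h(\hat\tau_n))=\mathcal K(x(\tau_n)). \tag{5}
$$

This is trivial for $n=0$. Suppose that it holds for $n$. Then $\hat\tau_n<T$, and Assumption 5 gives $\hat\sigma^n=\sigma^n=:\sigma$. Write

$$
L=L_n,\qquad \ell=\hat\tau_{n+1}-\hat\tau_n,\qquad y(s)=\varphi_n(s,x(\tau_n)),\qquad \hat y(s)=\hat x_h(\hat\tau_n+s).
$$

Call $s$ a *node* if $\hat\tau_n+s$ is a grid point and $0<s\le\min(\ell,L+\delta)$. By (5), Assumption 4 and the Lipschitz continuity of $\varphi_n$,

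$$
\hat y(s)=y(s)+O(\varepsilon)\qquad\text{at all nodes.} \tag{6}
$$

*Step 1: $\ell=L+O(\varepsilon)$.* For $n\in D$, this follows from (5) and the definition of $\varepsilon$. So let the arc be transversal. If $n=N$, then $\ell\le T-\hat\tau_N=L+O(\varepsilon)$, with equality unless the piece ends with a switch. For $n=N$, we may therefore assume that it ends with a switch and that $\ell<L$.

For $\sigma_j\ne0$, put $g_j=\sigma_j\psi_j\circ y$ and $\hat g_j=\sigma_j\psi_j\circ\hat y$. For $s>0$, define

$$
q(s)=\min_{\sigma_j\ne0}\frac{g_j(s)}{s+g_j(0)},\qquad \hat q(s)=\min_{\sigma_j\ne0}\frac{\hat g_j(s)}{s+g_j(0)}.
$$

The index set is nonempty, by transversality if $n<N$ and by Assumption 6(a) if $n=N$.

Each quotient in $q$ has a positive limit at $s=0$, namely $1$ if $g_j(0)>0$ and $g_j'(0)$ otherwise. It is positive on $(0,L)$. At $L$, it is either positive or has a zero with negative derivative. If $n<N$, the latter occurs for some $j$. After decreasing $\delta$, we thus have

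$$
\frac{q(s)}{L-s}\ge c>0\qquad\text{for }0<s<L,\text{ and also for }L<s\le L+\delta\text{ if }n<N. \tag{7}
$$

Next, $\partial_s\psi_j(\varphi_n(s,\xi))$ is Lipschitz in $\xi$. Integrating in $s$ and using (5) and Assumption 4, we obtain at every node

$$
|\hat g_j(s)-g_j(s)|\le|\hat g_j(0)-g_j(0)|+Cs\varepsilon\le C'\varepsilon\,\big(s+g_j(0)\big).
$$

The second inequality holds because, by (5), the difference $\hat g_j(0)-g_j(0)$ is $O(\varepsilon)$ and vanishes when $g_j(0)=0$. Together with Lemma 3(a), this gives

$$
0\le\hat q(s)=q(s)+O(\varepsilon)\qquad\text{at all nodes.} \tag{8}
$$

If $n<N$, then (7) and (8) leave no node in $[L+\delta/2,L+\delta]$ for small $h$. Hence $\ell<L+\delta$, and the piece ends with a switch before $T$.

For $n<N$ and $n=N$ alike, $\ell$ is now a node, and the switch there is an arrival by Assumption 6(a). This means that $\hat q(\ell)=0$. Therefore

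$$
c\,|\ell-L|\le|q(\ell)|=|q(\ell)-\hat q(\ell)|=O(\varepsilon).
$$

*Step 2: completing the induction.* Step 1 gives $\hat\tau_{n+1}=\tau_{n+1}+O(\varepsilon)$ and shows that (6) covers the entire piece. Since $x$ and $y$ are Lipschitz, every node satisfies

$$
\hat y(s)=x\big(\tau_n+\min(s,L)\big)+O(\varepsilon)=x(\hat\tau_n+s)+O(\varepsilon).
$$

This is the state estimate on the $n$-th piece. Taking $s=\ell$ gives the first part of (5) for $n+1$.

Let $n<N$. By continuity, $\mathcal K(\hat x_h(\hat\tau_{n+1}))\subseteq\mathcal K(x(\tau_{n+1}))$ for small $h$. Both sets contain every $j$ with $\sigma_j=0$, so they are equal if $x$ reaches no new surface. If it reaches exactly one, they are equal by Assumption 6(a). If it reaches several, they are equal by Assumption 6(b). This completes the induction.

Finally, Step 1 for $n=N$ gives $\hat\tau_{N+1}=T+O(\varepsilon)$. By Lemma 3(c), the state estimate extends to any grid points after $\hat\tau_{N+1}$, and $\sup_t\|\hat x_h(t)-x(t)\|=O(\varepsilon+h)$. ∎

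**Remark 8** (Attracting sliding modes). Let $b_m\ge0$ and $\sum_m b_m=1$. Regard a transversal arc with mode $\sigma$, and all $\alpha\in[0,1]^{n_\psi}$ with $\alpha_i=(1+\sigma_i)/2$ for $\sigma_i\ne0$. Suppose that, along the closed arc and for every $j$ with $\sigma_j=0$, the product $\nabla\psi_j^\top f(x,\alpha)$ is negative when $\alpha_j=1$ and positive when $\alpha_j=0$. Then Assumption 6(a) is not needed for this arc.

Indeed, the proof only has to exclude an exit at a node. By (6), the state $x_k$ there is close to the arc for small $\delta$ and $h$. After an exit, the next mode $\sigma'$ keeps the nonzero entries of $\sigma$, and $\sigma'_j\ne0=\sigma_j$ for some $j$. Since $\psi_j(x_k)=0$, Lemma 3 gives the contradiction

$$
0\le\sigma'_j\psi_j(x_{k+1})=h_k\sum_m b_m\,\sigma'_j\nabla\psi_j(x_k)^\top f(x_k,\alpha_{k,m})+O(h_k^2)<0.
$$

**Remark 9** (The factor $s$). For $p\ge2$, the bound in Assumption 4 can be replaced by $C\bar h^p$, where $\bar h\le\min(h,s)$ is the largest step in $[\hat\tau_n,\hat\tau_n+s]$. The error in (8) is then $O(\varepsilon+h^{p-1})$ at all nodes and $O(\varepsilon)$ at nodes $s\ge L/2$. The first bound gives $\ell\to L$, and the second gives the rate.

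## 5. Examples

This section shows why the statement in [1] has to be modified. All examples use $T=2$ and a clock state $r$ with $\dot r=1$ and $r(0)=-1$. Polynomials in $r$ are cut off outside $[-2,2]$ to make them Lipschitz. We use the two-stage Radau IIA method, for which

$$
p=3,\qquad (a_{m,l})=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad b=(3/4,\,1/4).
$$

Its stages lie at one third of the step and at its end. Regard a step of length $\kappa$ for $\dot y=g(r)$. Direct calculation gives three facts:

- If $g$ is affine, both stage values are exact.
- If $g$ is a cubic with leading coefficient $a$, the step adds the error $a\kappa^4/36$.
- The end value minus the first stage value is $\kappa(v_1+v_2)/3$.

Each constructed piece has $M$ equal steps, with $M\to\infty$, so step equilibration holds. Assumptions 2, 4 and 5 hold in every example, and the RK equations for each mode used have a unique solution. The regularity condition [1, Assumption 13] also holds. It asks for a strictly complementary stage in each element, which the first stage provides. It also asks for a nonzero derivative of the RK equations with respect to $h_k$, which the clock provides. Thus all hypotheses of [1, Theorem 16] are met.

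**Example 1** (Leaving a sliding mode). Let $\psi=y$, $\dot y=r+2-2\alpha$ and $y(0)=0$. This is the system $\dot y\in-\operatorname{sign}(y)+t$ of [1, Example 3(c)]. Its unique solution is $y=(r^+)^2/2$, with an exit at $\tau_1=1$.

Put $d=1/(7M)$. On $[0,1-d]$, take $y=0$ and $\alpha=1+r/2\in(0,1)$ at all stages. On $[1-d,2]$, take $\alpha=1$, so that the stage values are $y=(r^2-d^2)/2$. These are positive, because the first of these stages lies at $r=-d+h/3>d$, where $h=(1+d)/M$. We have constructed a FESD solution with the correct modes and

$$
|\hat\tau_1-\tau_1|=d\sim h/7,\qquad \|\hat x_h(2)-x(2)\|=d^2/2\sim h^2/98.
$$

Both third-order estimates fail. The equation $\psi=0$ holds throughout the sliding phase, so it does not determine when this phase ends.

**Example 2** (Tangential crossing). Let $\psi=y$, $\dot y=(1-\alpha)(3r^2+r^3)+\alpha$ and $y(0)=-3/4$. The unique solution is $y=r^3+r^4/4$ up to $\tau_1=1$, and $y=r$ afterwards.

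After $M$ steps on $[0,1-d]$ with $\alpha=0$, the numerical value of $y$ is

$$
-d^3+\frac{d^4}{4}+\frac{(1-d)^4}{36M^3}.
$$

This vanishes for some $d\in(0,1)$, and $d\sim36^{-1/3}/M$. All slopes are positive, so all earlier stage values are negative. Continuing with $\alpha=1$ gives a FESD solution with

$$
|\hat\tau_1-\tau_1|=\|\hat x_h(2)-x(2)\|=d\sim36^{-1/3}h.
$$

The order drops from three to one, and the bound in Theorem 7(ii) is attained.

**Example 3** (Grazing). A favorable choice among the FESD solutions does not rescue the printed statement. Let $\psi=y$, $\dot y=-(1-\alpha)r^3+\alpha$ and $y(0)=-1/4$. One solution is $y=-r^4/4$ up to $\tau_1=1$, and $y=r$ afterwards.

On any grid, the values in the initial mode are $y_k=-r_k^4/4-\sum_{i<k}h_i^4/36<0$. By Lemma 3(b), no FESD solution ever switches. Since the exact solution has $y(2)=1$, it is not a limit point of FESD solutions.

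Such solutions do exist: take the uniform grid with $M$ even and $h<1/3$. For $r_k<0$, the first stage value lies below $y_{k+1}$. For $r_k\ge h$, it lies below $y_k$, since $(r_k+h)^3<5(r_k+h/3)^3$. For $r_k=0$, it is less than $-h^3/36+h^4/12<0$.

**Example 4** (The role of Assumption 6). In both of the following systems, all arcs are transversal.

(a) Let $\psi=y$, $\dot y=2\alpha-1$ and $y(0)=0$, and regard the solution $y\equiv0$. For every $M$, the grid and stage values of $y=r^+$ form a FESD solution. It starts in the correct mode, violates Assumption 6(a), and does not approach the chosen solution.

(b) Let $\psi=(r,y,w)$, $\dot y=2+r^3$ and $\dot w=1+\alpha_1+\alpha_2$, with $y(0)=-7/4$ and $w(0)=-2$. The states $r$ and $y$ vanish together at $\tau_1=1$, and $w$ vanishes at $\tau_2=4/3$. The method overestimates $y$ and integrates $r$ exactly. It therefore splits the first switch, so that $\hat\tau_1<1$ and $\hat\tau_2=1$. Assumption 6(b) fails, and $|\hat\tau_2-\tau_2|=1/3$ for every $M$.

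## 6. Summary

The convergence of FESD reduces to comparing two scalar functions on each arc. The exact one has a single zero and satisfies (7). The discrete one is close to it and vanishes at the numerical switch. This gives the full conclusion of [1, Theorem 16] for transversal solutions and approximations that follow the same branch. Without these conditions the conclusion can fail. On the same branch, Theorem 7(ii) traces any loss of order to the timing errors at the ends of the nontransversal arcs.
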